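# MetricSplicing: The Price of the Triangle Inequality in Compact Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric nearness repairs a dissimilarity matrix so that it satisfies the triangle inequality. At large scale, both the input and the repair must be stored as short per-point embeddings. We prove that this can be impossible, whatever the architecture and the training procedure.

For every fixed $\eta>0$, there are matrices within a factor $1+\eta$ of a metric that take $O(\log n)$ bits per point, but whose repair within any factor below $3$ takes $n^{\Omega(1)}$ bits per point. For cosine distances in $O(\log n)$ dimensions that are within $1+\eta$ of a metric, polylogarithmic embeddings force distortion $(\log n)^{\Omega(1)}$. If the triangle inequality must hold for all parameter values, an exponential blow-up occurs even on inputs that are already metrics. In the other direction, a sparse tropical product repairs every sufficiently accurate embedding with subpolynomial overhead.

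## 1. Introduction

Clustering, nearest-neighbor search and routing rely on the triangle inequality, which measured or learned distances often violate. The Metric Nearness Problem asks for a metric close to a given matrix (Brickell et al., 2008). Classical solvers return all $n^2$ entries, which is too much for large data sets.

Cao et al. (2025) proposed returning an embedding instead. Each point receives a short vector, and a tropical inner product turns two vectors into a distance. The output is a metric for every choice of nonnegative vectors. They use this construction to repair matrices, to compress them, and to replace cosine similarity in contrastive learning. Pitis et al. (2020) obtain the same guarantee from learned norms.

One question underlies all such designs. *If a matrix has a compact representation and is almost a metric, does some nearby metric also have one?* Dimension lower bounds for a particular norm do not answer it, since another architecture might do better. Counting arguments do not answer it either, since the input is already compact.

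We show that the answer is no. Our lower bounds allow an arbitrary decoding function, unlimited training time, and $n^{0.99}$ bits of shared trained parameters.

The contributions are as follows:

1. We prove that metric repair can increase the embedding size from $O(\log n)$ to $n^{\Omega(1)}$ bits per point, however small the fixed relative violation in the input.
2. We show that no constant distortion avoids a superpolynomial increase, even for cosine distances.
3. We prove a further exponential separation for architectures that are metric for all parameter values.
4. We give a tropical repair procedure whose overhead decreases with the violation in the input.

To our knowledge, these are the first superpolynomial separations between distance labelings with and without the triangle inequality that hold for arbitrary decoders.

## 2. Preliminary

**Tropical Matrix Multiplication**

The min-plus product is $(A\odot_{\min}B)_{ij}=\min_k(A_{ik}+B_{kj})$, and $\odot_{\max}$ is defined likewise. For $A\ge0$, the matrix $A\odot_{\max}A^T$ with its diagonal set to zero satisfies the triangle inequality (Cao et al., 2025, Theorem 6).

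**Metric Nearness in Relative Error**

An input matrix $D$ has at most $n$ points. It is symmetric, zero on the diagonal, and positive elsewhere. It is **$\eta$-near** if some metric $d$ satisfies $d\le D\le(1+\eta)d$. Taking $d$ to be the shortest-path metric shows that this is equivalent to
$$D(z_0,z_t)\le(1+\eta)\sum_{i=1}^tD(z_{i-1},z_i)\quad\text{for every chain }z_0,\dots,z_t.$$
A **cosine matrix of dimension $k$** has entries $1-\langle u_i,u_j\rangle$ for unit vectors $u_i\in\mathbb R^k$.

**Labels and Heads**

Put $S=\lfloor n^{0.99}\rfloor$. A **head with $L$-bit labels**, $L\ge1$, is any function
$$h:\{0,1\}^S\times\{0,1\}^L\times\{0,1\}^L\to\mathbb R.$$
A shared string $\sigma$ and labels $\ell_i$ produce the output $M_{ij}=h(\sigma,\ell_i,\ell_j)$ for $i\ne j$, with $M_{ii}=0$.

The head **$\alpha$-repairs** $D$ if one of its outputs is a metric with $D\le M\le\alpha D$. The string and the labels may depend on all of $D$. Other outputs need not be metrics. If every output satisfies the triangle inequality, the head is **always metric**.

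**Standard Tools**

The Johnson–Lindenstrauss (JL) lemma maps $n$ Euclidean points into dimension $O(\eta^{-2}\log n)$, preserving squared distances within $1+\eta$.

Information is measured in nats. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$. If $Z_1,\dots,Z_m$ are conditionally independent given $Z$, then
$$\sum_jI(V;Z_j\mid Z)\le I(V;Z_1,\dots,Z_m\mid Z).\tag{1}$$
The letter $c$ denotes positive absolute constants.

## 3. Methods

### 3.1. Separation Theorems

The three separations are proved in **Appendices A–C**.

**Theorem 1:** Fix $0<\eta\le1$ and $1\le\alpha<3$. For all large $n$, there is a family of $\eta$-near matrices such that:

- all its members are outputs of one head with $O(\log n)$-bit labels;
- every head that $\alpha$-repairs all its members has $L\ge n^{c\eta(3-\alpha)}$.

The threshold is sharp for this family: a head with $O(\log n)$-bit labels $3$-repairs it.

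A different family defeats every constant distortion.

**Theorem 2:** Fix $0<\eta\le1$. There is a family of $\eta$-near cosine matrices of dimension $O(\eta^{-2}\log n)$ with the following property. If a head with $L$-bit labels $\alpha$-repairs all of them, then for all integers $b\ge2$ and $s\ge3$ with $1000\,b\,s^b\le\log_2n$,
$$L\ge2^{b(s-2)-12}\qquad\text{or}\qquad\alpha\ge c\,\eta\,2^{b/4}.$$
In particular, for all large $n$:

- **(a)** if $\alpha$ is fixed, then $L\ge2^{(\log n)^{c/\log(2\alpha/\eta)}}$;
- **(b)** if $L\le(\log n)^A$ for a fixed $A\ge2$, then $\alpha\ge(\log n)^{c/\log A}$.

Theorems 1 and 2 require a metric only at the trained parameters. The tropical head of Cao et al. is always metric, and this stronger guarantee has its own cost.

**Theorem 3:** For all large $n$, there is a family of metrics with distances in $\{1,2,3,4\}$ that are exact outputs of one head with $O(\log n)$-bit labels. Every always metric head that $\alpha$-repairs them with $\alpha<2$ has $L\ge cn^{1/6}$.

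### 3.2. Proof Strategy: Splicing

Theorems 1 and 2 follow from one inequality. Each point has a position, and each short edge changes the position by more than its length. Within one input these excesses do not accumulate, so the matrix is nearly a metric. A short label, however, knows almost nothing about the positions of most neighbors. We can therefore splice edges from different inputs into a path along which the excesses do accumulate.

A **template** consists of:

- a finite or Euclidean metric space $(\mathcal P,\operatorname{dist})$ of positions;
- a finite set $Y\subseteq\mathcal P$ of anchors, and a Borel map $\pi:\mathcal P\to Y$;
- a finite set $\Gamma$, a random map $p:\Gamma\to\mathcal P$, and a Borel set of *good* maps;
- nonempty layers $\Gamma_0,\dots,\Gamma_J\subseteq\Gamma$, not necessarily disjoint, with an $m$-regular bipartite graph between consecutive layers;
- a random sequence $\xi_0,\dots,\xi_J\in\mathcal P$.

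Any $T$ good maps $p_1,\dots,p_T$ define a matrix $D$ on the disjoint union of $Y$ and $T$ copies of $\Gamma$. Its restriction to $Y$ and copy $i$ must be a fixed Borel function of $p_i$. We call each copy, and each single anchor, a **piece**. We require three conditions.

**(H1)** In a copy with good map $p$, every edge has $D(x,x')\le w$. For all $x\in\Gamma$ and $y\in Y$,
$$D(x,y)\ge\operatorname{dist}(p(x),y),\qquad D(x,\pi(p(x)))\le r.$$

**(H2)** For each edge $xx'$ from $\Gamma_{t-1}$ to $\Gamma_t$, the pair $(p(x),p(x'))$ has the law of $(\xi_{t-1},\xi_t)$.

**(H3)** For each $x\in\Gamma_t$ and each adjacent layer, the positions of the $m$ neighbors of $x$ in that layer are conditionally independent given $p(x)$.

Conditions (H2) and (H3) refer to the law of $p$ without conditioning on goodness.

**Theorem 4: Splicing Inequality.** Suppose a head with $L$-bit labels $\alpha$-repairs every matrix of the template. Put $\beta=\Pr[p\text{ is not good}]+(S+L|Y|)/T$. Then, for every $R>0$,
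$$\mathbb E\min\{R,\operatorname{dist}(\xi_0,\xi_J)\}\le\alpha Jw+(\alpha+1)r+R\Big[(J+3)\beta+2J\sqrt{L/m}\Big].$$

**Proof:**

*1. Fixing the anchors.* A *context* $\omega$ consists of $\sigma$ and the anchor labels $(\ell_y)_{y\in Y}$. Let $\mathcal E_\omega$ be the set of good maps for which some $\ell:\Gamma\to\{0,1\}^L$ satisfies, for all $x,x'\in\Gamma$ and $y\in Y$,
$$\begin{gathered}D(x,y)\le h(\sigma,\ell(x),\ell_y)\le\alpha D(x,y),\\ |h(\sigma,\ell(x),\ell_y)-h(\sigma,\ell(x'),\ell_y)|\le\alpha D(x,x').\end{gathered}\tag{2}$$
This set is Borel. A repair satisfies (2) in every copy, where the second line is the triangle inequality. Hence the sets $\mathcal E_\omega^T$ cover all $T$-tuples of good maps. There are $2^{S+L|Y|}$ contexts, so some $\mathcal E=\mathcal E_\omega$ has
$$\Pr[\mathcal E]\ge\Pr[p\text{ is good}]\cdot2^{-(S+L|Y|)/T}\ge1-\beta.$$

Fix this context. Let $\ell$ be the lexicographically first labeling satisfying (2) when $p\in\mathcal E$, and a constant labeling otherwise. Define the random vector $F_x\in[0,R]^Y$ by clipping each number $h(\sigma,\ell(x),\ell_y)$ to $[0,R]$. It is a function of $\ell(x)$ alone. On every edge,
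$$\mathbb E\|F_x-F_{x'}\|_\infty\le\alpha w+R\beta.\tag{3}$$

*2. Forgetting the neighbor.* Put $\Phi_x(u)=\mathbb E[F_x\mid p(x)=u]$ and $\epsilon_{xx'}=I(\ell(x);p(x')\mid p(x))^{1/2}$. Total variation controls all coordinates at once, so Pinsker's inequality gives
$$\mathbb E\big\|\mathbb E[F_x\mid p(x),p(x')]-\Phi_x(p(x))\big\|_\infty\le R\epsilon_{xx'}.$$
Apply this at both ends of an edge from $\Gamma_{t-1}$ to $\Gamma_t$. With (3), Jensen's inequality and (H2), we obtain
$$\mathbb E\|\Phi_x(\xi_{t-1})-\Phi_{x'}(\xi_t)\|_\infty\le\alpha w+R(\beta+\epsilon_{xx'}+\epsilon_{x'x}).\tag{4}$$
By (H3) and (1), the sum of $\epsilon_{xx'}^2$ over the neighbors of $x$ in one adjacent layer is at most $L$. The average of $\epsilon_{xx'}$ over them is therefore at most $\sqrt{L/m}$.

*3. Splicing.* A random walk through the layers, started uniformly, uses a uniform edge at every step. Summing (4) along the walk shows that some path $x_0,\dots,x_J$ satisfies
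$$\mathbb E\|\Phi_{x_0}(\xi_0)-\Phi_{x_J}(\xi_J)\|_\infty\le J\big(\alpha w+R\beta+2R\sqrt{L/m}\big).\tag{5}$$

*4. The endpoints.* Write $u=\xi_0$, $v=\xi_J$ and $y=\pi(u)$. Put
$$a=\Pr[\mathcal E^c\mid p(x_0)=u],\qquad a'=\Pr[\mathcal E^c\mid p(x_J)=v].$$
Both have mean at most $\beta$. By (2) and (H1), almost surely
$$\Phi_{x_0}(u)_y\le\alpha r+Ra,\qquad\Phi_{x_J}(v)_y\ge\min\{R,\operatorname{dist}(v,y)\}-Ra'.$$
Moreover, (H1) gives $\operatorname{dist}(u,y)\le r$ unless $a=1$. In either case,
$$\Phi_{x_J}(v)_y-\Phi_{x_0}(u)_y\ge\min\{R,\operatorname{dist}(u,v)\}-(\alpha+1)r-R(2a+a').$$
Take expectations and compare with (5). ∎

### 3.3. Tropical Products for Metric Repair

The exponent in Theorem 1 tends to zero with $\eta$. The next result shows that accuracy does make repair cheaper.

**Theorem 5:** Let $0<\varepsilon\le1$, let $k\ge1$ be an integer, and put $\eta=\big(\varepsilon/(150\ln 6\Delta)\big)^k$. For every head $h$ with $L$-bit labels there is a head with labels of
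$$O\big(kn^{1/k}\log n\cdot(L+\log(n\Delta/\eta))\big)$$
bits that $(1+\varepsilon)$-repairs every $\eta$-near output of $h$ whose off-diagonal entries lie in $[1,\Delta]$.

**Proof:** Let $D$ be such an output, on a point set $X$. Take a metric between $D$ and $(1+\eta)D$, and round it up to multiples of $\eta$. The result is a metric $d$ with $D\le d\le(1+2\eta)D$. Put $\theta=\varepsilon/(10\ln6\Delta)$ and $K=5/\theta$. Then $\eta\le K^{-k}/3$.

Consider sets $X=N_0\supseteq\dots\supseteq N_k=\emptyset$, and let $\lambda(u)$ be the largest $i$ with $u\in N_i$. Thorup and Zwick (2005) show that the sets can be chosen so that every *bunch*
$$B(x)=\{u:d(x,u)<d(x,N_{\lambda(u)+1})\}$$
has size $O(kn^{1/k}\log n)$. For each $u\in B(x)$, the new label of $x$ stores the name, level and old label of $u$, together with $d(x,u)$.

For each power of two $r\in[1,6\Delta]$, put $D_r=\min\{D,r\}$ and define
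$$b_u=2\eta rK^{\lambda(u)},\qquad A_{xu}=(1+\theta)d(x,u)-b_u,\qquad F_r=A\odot_{\min}D_r\odot_{\min}A^T.$$
Since $\min\{d,r\}-2\eta r\le D_r\le\min\{d,r\}$, we have
$$|D_r(u,v)-D_r(u',v)|\le d(u,u')+2\eta r.$$

*The product is sparse.* Let $(u,v)$ minimize $A_{xu}+D_r(u,v)+A_{zv}$, and put $t=d(x,u)$. Replacing $u$ by $x$ increases the sum by at most $b_u-\theta t$, so $t\le b_u/\theta$. If $u\notin B(x)$, some $u'$ of higher level has $d(x,u')\le t$. Replacing $u$ by $u'$ then increases the sum by at most
$$2t+2\eta r+b_u-Kb_u\le b_u(2/\theta+2-K)<0,$$
a contradiction. Thus $u\in B(x)$, and likewise $v\in B(z)$. The two new labels and the old shared string therefore determine $F(x,z)=\max_rF_r(x,z)$.

*The product is accurate.* We have $\min\{d,r\}-6\eta rK^{k-1}\le F_r\le d$. Choosing $r\in[d(x,z),2d(x,z))$ gives $(1-\theta)d\le F\le d$ off the diagonal. By construction, $F$ is symmetric and $(1+\theta)$-Lipschitz in each variable with respect to $d$.

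*A power of it is a metric.* Put $a=(1-\theta)/(1+\theta)$. For distinct $x,y,z$, let $s\le t$ be the two numbers $F(x,y)$ and $F(y,z)$. The Lipschitz bound gives $F(x,z)\le t+s/a$. By concavity,
$$F(x,z)^a\le t^a+st^{a-1}\le t^a+s^a.$$
Finally, $1/2\le F\le3\Delta$ off the diagonal. Hence $F^a/D$ lies in a fixed interval whose endpoints have ratio at most
$$(6\Delta)^{2\theta}\,\frac{1+2\eta}{1-\theta}\le1+\varepsilon.$$
A fixed multiple of $F^a$, with zero diagonal, is the required repair. ∎

**Corollary 6:** Fix $\varepsilon>0$. Metrics with distances in $[1,n^{O(1)}]$ that are squared Euclidean distances, including Manhattan and Hamming metrics, are $(1+\varepsilon)$-repaired by a head with $2^{O(\sqrt{\log n\log\log n})}$-bit labels.

**Proof:** Use Theorem 5 with $\varepsilon/3$ and $k=\lceil\sqrt{\log n/\log\log n}\rceil$. The JL lemma and rounding supply labels of $O(\eta^{-2}\log^2n)$ bits whose output lies between the metric and $1+\eta$ times the metric. ∎

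### 3.4. Method Analysis

*Table 1.* Bits per point before and after repair, for fixed $\eta$ and fixed distortion.

| Input | Before | Requirement | After |
|---|---|---|---|
| $\eta$-near matrices | $O(\log n)$ | metric output, distortion $<3$ | $n^{\Omega(1)}$ |
| $\eta$-near cosine matrices | $O(\log^2n)$ | metric output, any constant distortion | $2^{(\log n)^{\Omega(1)}}$ |
| Exact metrics | $O(\log n)$ | always metric, distortion $<2$ | $\Omega(n^{1/6})$ |

Counting bits does not exclude the usual real-valued architectures. Suppose that rounding the parameters changes each entry of a metric, symmetrically, by at most $\zeta$. Adding $3\zeta$ off the diagonal restores the triangle inequality. Our inputs have aspect ratio $n^{O(1)}$, so Theorems 1 and 2 also bound the number of real coordinates, up to a factor $O(\log n)$, for heads with polynomially bounded parameters and Lipschitz constants.

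Every $n$-point metric embeds in $\ell_\infty^{O(kn^{1/k}\log n)}$ with distortion $2k-1$ (Matoušek, 1996). Polylogarithmic labels therefore achieve distortion $O(\log n)$ on our inputs, and Theorem 2(b) is tight up to the exponent of $\log n$.

All our bounds concern worst-case relative error, the measure that protects small distances. They make no claim about the Frobenius error used in the experiments of Cao et al.

## 4. Related work

Distance labeling was studied systematically by Gavoille et al. (2004). Its decoders need not satisfy the triangle inequality. Always metric heads correspond to universal metric spaces, whose version for graphs was studied by Esperet, Gavoille and Groenland (2021). Theorem 3 separates universal metric spaces from distance labelings exponentially.

Dimension reduction is usually studied for a specified kind of target. Brinkman and Charikar (2005) prove polynomial lower bounds in $\ell_1$, and Naor and Ren (2026) prove superlogarithmic ones in $\ell_p$ for $p>2$. OpenAI (2026) gives subpolynomial upper bounds for $1<p<\infty$. Closest to Theorem 2, Lee and Moharrami (2010) show that a metric near a squared Euclidean distance can be far from every squared Euclidean *metric*. Our lower bounds impose no geometry on the target. Naor (2018, Remark 3) notes that targets other than normed spaces are largely unexplored.

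Several ingredients of our proofs come from earlier work:

- The group in Appendix B is a variant of the short code of Barak et al. (2015), and its size bound is the classical rank bound for hyperplane incidence vectors.
- The Gaussian rotation in Appendix B is the Maurey–Pisier argument (Pisier, 1986).
- The conditioning in Appendix C is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).
- Splicing is related to cut-and-paste arguments for local certification (Göös & Suomela, 2016).
- Theorem 5 combines Thorup–Zwick bunches with the extension formula of McShane (1934).

## 5. Conclusion

Compact matrices can be very close to metrics and still admit no compact repair. The obstruction is the triangle inequality itself, so no change of architecture removes it.

Two questions remain open. Our polynomial lower bound holds only below distortion $3$, and we do not know whether one holds at every constant distortion. We also do not know whether the bound of Corollary 6 can be made polylogarithmic.

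# A. Proof of Theorem 1

Put $\gamma=3-\alpha$, $r=\lceil4/\eta\rceil$, $k=\lceil8r/\gamma\rceil$ and $Q=\lfloor n^{1/(1000k)}\rfloor$. For large $n$ we have $Q\ge k$. Let $\mathbb G$ be the cyclic group of order $Q^7$.

## A.1. The Matrices

On $W=\{0,1\}\times\mathbb G$, let $\delta$ be the path metric of the complete bipartite graph with sides $\{0\}\times\mathbb G$ and $\{1\}\times\mathbb G$. For $v\in\mathbb G$, let $\delta_v$ be the path metric after deleting the matching $\{(0,a)(1,a+v):a\in\mathbb G\}$. It equals $3$ on the deleted edges and equals $\delta$ elsewhere. On $\mathcal P=W^k$ define the metrics
$$d_0(u,u')=\sum_i\delta(u_i,u_i'),\qquad\operatorname{dist}(u,u')=\max_v\sum_i\delta_v(u_i,u_i').$$
They satisfy $d_0\le\operatorname{dist}\le3d_0$. Take $Y=\mathcal P$ and let $\pi$ be the identity.

Let $\Gamma=(\{0,1\}\times[Q])^k$. Draw independent uniform elements $a_{i,e,j}\in\mathbb G$ for $i\in[k]$, $e\in\{0,1\}$ and $j\in[Q]$. If $x_i=(e,j)$, set $p(x)_i=(e,a_{i,e,j})$.

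Call $p$ good if the $kQ^2$ differences $a_{i,1,j}-a_{i,0,j'}$ are distinct. This fails with probability at most $(kQ^2)^2/Q^7\le1/Q$. A good map is injective, and each $v$ occurs as a difference in at most one coordinate. On its image, therefore,
$$\operatorname{dist}\le d_0+2.\tag{6}$$

Define $D$ from positions: it equals $d_0$ within a piece, and $r+\operatorname{dist}$ between pieces. Use $T=Q(S+Q|Y|)$ copies. Since $Q\le n^{0.001}$, $|\Gamma|\le n^{0.002}$ and $|Y|\le n^{0.008}$, there are at most $n$ points.

The piece and position of a point take $O(\log n)$ bits and determine $D$. They also determine the metric $\operatorname{dist}+r\cdot\mathbf 1[\text{different pieces}]$, which is a $3$-repair.

To see that $D$ is $\eta$-near, consider a chain of total $D$-length $\Lambda$ with $t$ steps between pieces. If $t=0$, use the triangle inequality for $d_0$. Otherwise, apply (6) to the at most $t+1$ segments inside pieces. The entry of $D$ at the endpoints is then at most
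$$r+\big(\Lambda-tr+2(t+1)\big)=\Lambda+4-(t-1)(r-2)\le\Lambda+4.$$
This is at most $(1+\eta)\Lambda$, because $\Lambda\ge r$.

## A.2. The Lower Bound

For $0\le t\le k$, let $\Gamma_t$ consist of the points whose first $t$ coordinates lie on side $1$ and whose other coordinates lie on side $0$. Join points of $\Gamma_{t-1}$ and $\Gamma_t$ that differ only in coordinate $t$. Then (H1) holds with $w=1$, and (H3) holds with $m=Q$.

For independent uniform $z_1,\dots,z_k,v\in\mathbb G$, put
$$\xi_t=\big((1,z_1+v),\dots,(1,z_t+v),(0,z_{t+1}),\dots,(0,z_k)\big).$$
The $k+1$ elements $z_1+v,\dots,z_t+v,z_t,\dots,z_k$ are independent and uniform, which gives (H2). However, $\operatorname{dist}(\xi_0,\xi_k)=3k$.

We may assume $L\le Q$, so that $\beta\le2/Q$. Theorem 4 with $J=k$ and $R=3k$ yields
$$3k\le\alpha k+4r+3k\Big[\frac{2(k+3)}Q+2k\sqrt{L/Q}\Big].$$
Since $4r\le\gamma k/2$, this gives $\gamma/6\le6k\sqrt{L/Q}$. Thus $L\ge\gamma^2Q/(36k)^2$. As $k=O(1/(\eta\gamma))$, the theorem follows. ∎

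# B. Proof of Theorem 2

We construct a family for each admissible pair $(b,s)$ and take the union. Put
$$q=2^b,\qquad R=q^{1/4},\qquad k=4s^b,\qquad B=24/\eta.$$

## B.1. A Small Group with Many Orthogonal Steps

Let $H_1,\dots,H_m$ be the linear hyperplanes of $\Omega=\mathbb F_q^s$. There are $m\ge q^{s-1}$ of them. Let $a_j\in\{\pm1\}^\Omega$ equal $-1$ exactly on $H_j$, and let $\Gamma$ be the group that these vectors generate under pointwise multiplication.

If $H$ is the kernel of $f(z)=\sum_jc_jz_j$, then over $\mathbb F_q$
$$\mathbf 1_H=1+f^{q-1}=1+\prod_{i=0}^{b-1}\Big(\sum_{j=1}^sc_j^{2^i}z_j^{2^i}\Big).$$
All the indicators thus lie in the span of $s^b+1$ functions. Rank is unchanged by field extension, so $|\Gamma|\le2^{s^b+1}$.

Give $\mathbb R^\Omega$ the inner product $\langle x,x'\rangle=|\Omega|^{-1}\sum_zx_zx'_z$. On $\Gamma$ we have $\|x-x'\|^2=4\operatorname{ham}(x,x')$, where $\operatorname{ham}$ is the fraction of differing coordinates.

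Define $\vartheta\in(0,\pi/3]$ by $\cos\vartheta=1-2/q$. Hyperplanes have density $1/q$, and two distinct ones meet in density $1/q^2$. For $x\in\Gamma$ and $j\ne l$, it follows that $\langle x,xa_j\rangle=\cos\vartheta$ and $\langle xa_j,xa_l\rangle=\cos^2\vartheta$. Hence
$$xa_j=(\cos\vartheta)\,x+(\sin\vartheta)\,e_j,\qquad\text{with }x,e_1,\dots,e_m\text{ orthonormal}.\tag{7}$$

Let $G:\mathbb R^\Omega\to\mathbb R^k$ be a random linear map sending an orthonormal basis to independent standard Gaussian vectors. Put $p(x)=R\,Gx/(4\sqrt k)$. Call $p$ good if, for all $x,x'\in\Gamma$,
$$\|p(x)\|\le R/2,\qquad\|p(x)-p(x')\|^2\le R^2\operatorname{ham}(x,x').\tag{8}$$
Each condition fails with probability at most $\Pr[\chi_k^2>4k]\le e^{-0.8k}$. Since $s^b\ge q$, the total failure probability is at most $|\Gamma|^2e^{-0.8k}\le1/q$.

Take $\mathcal P=\mathbb R^k$ with the Euclidean distance. Let $Y$ be a $1$-net of the ball of radius $R/2$, with $|Y|\le(R+1)^k$, and let $\pi$ select a nearest anchor. Use $T=q(S+q^s|Y|)$ copies.

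Put $\Lambda=2^{bs^b}\le n^{0.001}$. Then $q^s\le\Lambda$, $|\Gamma|\le\Lambda$ and $|Y|\le\Lambda^4$. The number of points is at most $\Lambda^2(S+\Lambda^5)+\Lambda^4\le n$.

## B.2. The Matrices

Let $\tau=1-e^{-R^2\operatorname{ham}}$ within a copy, and $\tau=1$ between pieces. This is a metric. Give each anchor its own location as its position, and define
$$\rho(z,z')=B\,\tau(z,z')+\psi(\|p(z)-p(z')\|),\qquad\psi(t)=\sqrt{1+t^2}-1.$$
Note that $t-1\le\psi(t)\le\min\{t,t^2/2\}$.

**The matrix $\rho$ is $\eta/4$-near.** If $\tau(z,z')<1/2$, the points lie in one piece, and (8) gives
$$\|p(z)-p(z')\|^2\le-\ln(1-\tau(z,z'))\le2\tau(z,z')<1.\tag{9}$$
For a chain, let $\Sigma$ and $\Psi$ be the sums of its $\tau$-terms and $\psi$-terms. We claim that the $\psi$-term of its endpoints is at most $\Psi+6\Sigma$. If $\Sigma<1/2$, this follows from (9).

Otherwise, cut the chain each time the sum of $\tau$ since the last cut reaches $1/2$. This gives at most $2\Sigma$ complete blocks and a remainder. By (9), a block moves the position by at most $1$ before its last step. That step moves it by at most $1$ plus its $\psi$-term. The remainder moves it by at most $1\le2\Sigma$. The total displacement is at most $\Psi+6\Sigma$, which proves the claim.

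The endpoints therefore satisfy $\rho\le(B+6)\Sigma+\Psi\le(1+\eta/4)(B\Sigma+\Psi)$, as required.

**The matrix $\rho$ is close to a cosine matrix.** The matrix $1-\tau$ is block diagonal with Gaussian-kernel blocks. It is thus positive semidefinite with unit diagonal, so $\tau$ is a squared Euclidean distance. The same holds for the second term of $\rho$, because
$$\psi(t)=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ut^2})\,e^{-u}u^{-3/2}\,du.$$

By the JL lemma, there are vectors $f_z$ in dimension $O(\eta^{-2}\log n)$ with $\rho\le\|f_z-f_{z'}\|^2\le(1+\eta/4)\rho$. Translate one of them to the origin and scale by $\lambda$, where $\lambda^2=\eta/(100(B+R))$. Inverse stereographic projection gives unit vectors with cosine matrix
$$D(z,z')=\frac{2\lambda^2\|f_z-f_{z'}\|^2}{(1+\lambda^2\|f_z\|^2)(1+\lambda^2\|f_{z'}\|^2)}.$$
Since $\rho\le B+R$, each factor in the denominator lies in $[1,1+\eta/80]$. Hence
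$$\kappa\rho\le D\le(1+\eta/2)\kappa\rho$$
for a constant $\kappa$ depending only on $\eta$ and $R$. There is enough slack in this estimate to specify the directions with $O(\log n)$ bits per coordinate.

The matrix $D$ is $\eta$-near. If $h$ $\alpha$-repairs every such $D$, then $h/\kappa$ is a head that $2\alpha$-repairs every $\rho$.

## B.3. The Lower Bound

We apply Theorem 4 to $\rho$. Let every layer be $\Gamma$, and join $x$ to $xa_1,\dots,xa_m$. Each edge has $\operatorname{ham}=1/q$, so (H1) holds with $w=(B+1)R^2/q$ and $r=B+1$. Equation (7) gives (H3).

For independent standard Gaussian vectors $g,g'\in\mathbb R^k$, put
$$\xi_t=\frac R{4\sqrt k}\big(\cos(t\vartheta)\,g+\sin(t\vartheta)\,g'\big),\qquad J=\lceil\pi/(2\vartheta)\rceil.$$
Consecutive terms have correlation $\cos\vartheta$, which gives (H2). Since $\vartheta\ge2/\sqrt q$, we have $J\le2\sqrt q$.

As $J\vartheta\in[\pi/2,\pi]$, we have $\|\xi_J-\xi_0\|\ge R/4$ with probability at least $\Pr[\chi_k^2\ge k/2]\ge1-8/k\ge1/2$. The left side of Theorem 4 is therefore at least $R/8$.

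Suppose $L\le2^{-12}q^{s-2}$. Then $\beta\le2/q$, and
$$Jw\le2(B+1),\qquad R(J+3)\beta\le8,\qquad2J\sqrt{L/m}\le1/16.$$
Theorem 4 with distortion $2\alpha$ gives $R/16\le7\alpha(B+1)+8$. Thus $\alpha\ge c\eta2^{b/4}$, which proves the stated alternative.

For (a), choose $b=O(\log(2\alpha/\eta))$ so that this last inequality fails, and take $s=\lfloor(\log_2n/(1000b))^{1/b}\rfloor$.

For (b), take $s=\lceil10A^2\rceil$ and the largest $b$ with $1000(2s)^b\le\log_2n$. Then $2^b=\Theta_A\big((\log n)^{1/\log_2(2s)}\big)$. Since $(s-2)/\log_2(2s)>A$, the bound on $L$ fails for large $n$, and the bound on $\alpha$ must hold. ∎

# C. Proof of Theorem 3

## C.1. The Metrics

Put $m=\lfloor(n/100)^{2/3}\rfloor$. Let $H$ be a triangle-free tripartite graph with at most $n$ edges and with $m$ vertices in each part. The points are its edges, in three classes $E_1,E_2,E_3$ according to the parts they join. Distinct points of one class have distance $2$. The other distances are as follows.

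| Classes | Edges share a vertex | Otherwise |
|---|---|---|
| $E_1,E_2$ or $E_2,E_3$ | 1 | 3 |
| $E_1,E_3$ | 4 | 2 |

A distance is odd exactly when one of its two points lies in $E_2$, so every triple has even perimeter. A violated triangle inequality must then have lengths $1,1,4$, and such a triple would be a triangle of $H$. The matrix is therefore a metric. Labeling each edge by its endpoints represents it exactly with $O(\log n)$ bits.

## C.2. The Lower Bound

Let $G$ contain each of the $3m^2$ possible edges independently with probability $p=1/(5\sqrt m)$. Obtain $H$ by deleting every edge that lies in a triangle, and by deleting all edges if $G$ has more than $n$. Fix a repair $(\sigma,\ell)$ for each $H$.

Let $Z_e$ be the label of $e$, or one of the symbols *absent* and *deleted*. A union bound and Markov's inequality give
$$\Pr[Z_e=\textit{deleted}]\le p\big(mp^2+(1+3m^2p)/n\big)\le0.06p.$$
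The entropy of $Z_e$ is at most $pL'$, where $L'=L+1+\ln(e/p)$. Suppose, for a contradiction, that $L'\le m^{1/4}/200$. Put $K=\lceil m^2/(64L')\rceil$.

Independently of $G$, choose $t$ uniformly from $\{0,\dots,K-1\}$ and choose possible edges $f_1,\dots,f_t$ independently and uniformly. Let $W$ consist of $\sigma$, these choices, and the values $Z_{f_1},\dots,Z_{f_t}$. The chain rule and (1) give, respectively,
$$\frac1{3m^2}\sum_fI(Z_e;Z_f\mid W)\le\frac{pL'}K\ \text{ for every }e,\qquad\sum_eI(\mathbf 1_{e\in G};W)\le S+KpL'.\tag{10}$$

Sample $W$ and, independently, a uniform triangle $e_1,e_2,e_3$ of the complete tripartite graph, with $e_i$ in class $i$. Put $p_i=\Pr[e_i\in G\mid W]$. We bound three kinds of failure.

1. *Some $p_i$ is below $p/2$.* In that case $\mathrm{KL}(p_i\|p)\ge p/8$. By (10), this has probability at most $8(S+KpL')/(m^2p)\le1/4+o(1)$.

Otherwise, draw $\lambda_1,\lambda_2,\lambda_3$ independently, with $\lambda_i$ distributed as $Z_{e_i}$ given $W$ and $e_i\in G$.

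2. *Some $\lambda_i$ is the symbol deleted.* This has probability at most $3\cdot0.06p/(p/2)=0.36$.

3. *Some pair $(\lambda_i,\lambda_j)$ is impossible for $(Z_{e_i},Z_{e_j})$ given $W$.* If $\nu(A)=0$, then $\mathrm{KL}(\nu\|\mu)\ge\mu(A)$. Apply this to the joint law given $W$ and the product of its marginals. Conditioning the marginals on presence costs a factor at most $4/p^2$. By (10), the three mutual informations have total mean at most $9mpL'/(2K)$. This failure therefore has probability at most
$$\frac{18mL'}{Kp}\le\frac{5760L'^2}{\sqrt m}<0.15.$$

For large $n$ the three bounds sum to less than $1$, so some outcome has no failure. Each pair among $\lambda_1,\lambda_2,\lambda_3$ then labels two edges sharing a vertex in some repaired input, and all three inputs have the same string $\sigma$. Consequently,
$$h(\sigma,\lambda_1,\lambda_2)\le\alpha,\qquad h(\sigma,\lambda_2,\lambda_3)\le\alpha,\qquad h(\sigma,\lambda_1,\lambda_3)\ge4.$$
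For $\alpha<2$, this contradicts the assumption that $h$ is always metric. Hence $L'>m^{1/4}/200$, and $L\ge cn^{1/6}$. ∎
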